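# How Many Antennas Does a Positive Covert Rate Require over MIMO AWGN Channels?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study covert communication from a uniform linear array of $N$ antennas over $n$ uses of a multiple-input multiple-output (MIMO) additive white Gaussian noise (AWGN) channel. The legitimate receiver is reached along finitely many fixed, known paths. The adversary's channel is unknown, but its path gains are bounded and its paths depart in fixed angular sectors that are not aligned with the legitimate paths. For a fixed antenna separation, the condition of Bendary, Abdelaziz and Koksal calls for order $\sqrt n$ antennas. We show that the threshold for a positive covert rate is $\kappa_*\log n$ antennas, and we identify $\kappa_*$. For $N\to\infty$, the gap to the non-covert capacity vanishes if and only if $N/\log n\to\infty$. For $N\sim\kappa\log n$, we determine the growth exponent of the number of covert nats and, except at finitely many values of $\kappa$, the maximal covert rate up to $o(1)$. For a fixed array length, the threshold is instead superpolynomial, of the form $n^{(c+o(1))\log\log n}$, and we identify $c$. The converses allow an unlimited shared secret. The codes need none and also provide strong secrecy.

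## I. Introduction

Encryption protects the content of a wireless transmission but leaves its existence exposed. In covert communication, a transmitter, Alice, must reach a receiver, Bob, while the observations of an adversary, Willie, remain statistically close to noise. Over scalar AWGN channels, only order $\sqrt n$ nats can be sent this way in $n$ channel uses [2]–[4].

This square-root law persists for a fixed number of antennas when Willie's channel has no null-space. Abdelaziz and Koksal [5] established it for MIMO channels, and Wang and Bloch [6] found the leading constant under a variational distance constraint. Recently, Liu, Wang and Zhou [7] obtained the second-order term under a Kullback–Leibler (KL) constraint for known, full-rank channels of fixed size.

Bendary, Abdelaziz and Koksal [1, Theorems 4 and 5] showed that a growing array can overcome the law without Willie's channel state information (CSI). Their transmitter uses a secret codebook and a beam matched to Bob, and $N$ tends to infinity at a fixed blocklength. Their sufficient condition on $N$ is of order $\sqrt n$ when Willie's direction ranges over an interval. The earlier estimate for a randomly oriented adversary [5, Theorem 8] likewise exceeds the square-root order only when $N\gg\sqrt n$. These results leave open how many antennas are necessary, and what rate a smaller array supports.

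We answer both questions when Bob has finitely many fixed paths and Willie has bounded path gains and is confined to fixed sectors not aligned with those paths. The contributions are as follows.

- For a fixed antenna separation and $N\sim\kappa\log n$, the maximum number of covert nats is $n^{\beta(\kappa)+o(1)}$. The exponent rises continuously from $1/2$ and reaches $1$ at a finite value $\kappa_*$.
- Each of Bob's paths has its own threshold in $\kappa$. Away from these thresholds, the maximal covert rate is, up to $o(1)$, the capacity of Bob's channel with each path attenuated by a factor that we characterize. For $N\to\infty$, the loss vanishes exactly when $N/\log n\to\infty$.
- For half-wavelength spacing, one guard sector and a unit-rank Bob, the constants are explicit. If Bob is at the center of the sector and the error probability is small, we find the least array size for a target rate to within one antenna at large blocklengths.
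- For a fixed array length, we find the threshold for $\log N$ to first order. In this case the covert rate is a vanishing fraction of the capacity as $n,N\to\infty$.

Several tools come from earlier work. Exponentially low sidelobes go back to Dolph [8], and the beams for a fixed length rest on superdirectivity, which goes back to Schelkunoff [13]. The link between extremal polynomials with varying weights and equilibrium densities is developed in [9], [10]. We borrow from that theory the placement of zeros at quantiles, and from Levin and Lubinsky [11] the rescaling to entire functions. We prove the estimates needed for our discontinuous weight. The equilibrium measure for one sector was computed by Charlier and Claeys [12]. The coding bounds adapt resolvability [4], [14], [15] and the change-of-measure converse [16].

*Organization:* Section II gives the model. Sections III and IV treat a fixed antenna separation and a fixed array length, respectively. Section V gives a numerical example, and Section VI concludes. Full proofs are in the appendices.

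*Notations:* Logarithms are natural, $j=\sqrt{-1}$, and $\mathbb T$ is the unit circle. We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|f\|_{\mathcal K}=\max_{\mathcal K}|f|$. The KL divergence is $\mathcal D(\cdot\|\cdot)$. Unless stated otherwise, limits are taken as $n\to\infty$ with $N=N_n$.

## II. System Model

We use the array model of [1]. Alice has $N$ antennas spaced $\Delta$ wavelengths apart. An input $\mathbf x\in\mathbb C^N$ produces, at the directional cosine $\Omega\in[-1,1]$, the pattern
$$F_{\mathbf x}(\Omega)=p_{\mathbf x}(e^{j2\pi\Delta\Omega}),\qquad p_{\mathbf x}(z)=\sum_{k=0}^{N-1}x_kz^k .$$
In each channel use, Bob and Willie observe $\mathbf Y_u=\mathbf H_u\mathbf X+\mathbf Z_u$, $u\in\{b,w\}$, with independent $\mathcal{CN}(\mathbf 0,\mathbf I)$ noise. Bob's channel is known and has $r$ paths:
$$\mathbf H_b\mathbf x=\sum_{i=1}^r\mathbf b_iF_{\mathbf x}(\Omega_i).$$
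The directions $\Omega_i$ are distinct, and $\mathbf B=[\mathbf b_1,\dots,\mathbf b_r]$ has nonzero columns.

Willie's possible directions form a set $\mathcal E\subset[-1,1]$. It is a nonempty finite union of closed intervals of positive length, and it contains no $\Omega_i$. Given $\gamma_w>0$, we consider two classes of channels.

- The *unit-rank class* consists of the channels $\mathbf H_w\mathbf x=\sqrt{\gamma_w}\,F_{\mathbf x}(\Omega)\mathbf v$ with $\Omega\in\mathcal E$ and $\|\mathbf v\|=1$. In the notation of [1], $\gamma_w=\xi_w^2N_w/\sigma_w^2$.
- The larger *multi-path class* consists of all matrices, with any number of rows, such that $\|\mathbf H_w\mathbf x\|^2\le\gamma_w\|F_{\mathbf x}\|_{\mathcal E}^2$ for every $\mathbf x$.

**Definition 1.** A code has a uniform message $M$ and a possibly stochastic encoder. Every codeword satisfies $\sum_{k=1}^n\|\mathbf x_k\|^2\le nP$, and the average error probability is at most $\epsilon$. The code is covert against a class if
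$$\mathcal D(\mathbb P_{\mathbf Y_w^n}\|\mathbb P_{\mathbf Z_w^n})\le2\delta^2$$
for every $\mathbf H_w$ in that class.

**Definition 2.** $R=R(n,N)$ is the maximal rate of a code that may use an unlimited shared secret and is covert against the unit-rank class. $R_S=R_S(n,N)$ is the maximal rate of a code that uses no shared secret, is covert against the multi-path class, and satisfies $\mathrm I(M;\mathbf Y_w^n)\le n^{-1/2}$ throughout that class.

Thus $R_S\le R$, and a statement proved for both covers every intermediate model. The parameters $\mathbf B,\Omega_i,\mathcal E,\gamma_w$, as well as $P>0$, $\epsilon\in(0,1)$ and $\delta>0$, are fixed.

The capacity of a channel matrix $\mathbf G$ is
$$C(\mathbf G)=\max_{\mathbf S\succeq\mathbf 0,\ \operatorname{tr}\mathbf S\le P}\log\det(\mathbf I+\mathbf{GSG}^\dagger).$$
Let $\psi(\tau)=\tau-\log(1+\tau)$, and define $\tau_n>0$ by $\psi(\tau_n)=2\delta^2/n$. Then $\tau_n\sim2\delta/\sqrt n$.

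**Problem 1.** How must $N$ grow with $n$ for the covert rate to be positive, and for it to approach $C(\mathbf H_b)$?

This is [1, Problem 2] with the array size and the blocklength scaled jointly.

## III. Covert Communication with a Fixed Antenna Separation

In this section $\Delta$ is fixed. Put
$$z_i=e^{j2\pi\Delta\Omega_i},\qquad E=\{e^{j2\pi\Delta\Omega}:\Omega\in\mathcal E\}.$$
We assume *non-alignment*: the $z_i$ are distinct and lie outside $E$. This excludes grating lobes and is automatic for $\Delta<1/2$.

Covertness limits the amplitude of a beam to about $n^{-1/4}$ on $E$, while the power constraint limits it on all of $\mathbb T$. To describe both limits on an exponential scale, let $Q_t=-t$ on $E$ and $Q_t=0$ on $\mathbb T\setminus E$.

**Lemma 1.** *For each $t>0$, there are a unique probability measure $\mu_t$ on $\mathbb T$ and a unique constant $c_t$ such that*
$$V_t(z)=c_t+\int\log|z-\zeta|\,d\mu_t(\zeta)$$
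*is continuous on $\mathbb C$ and satisfies $V_t\le Q_t$ on $\mathbb T$, with equality on $\operatorname{supp}\mu_t$. For each $i$, there is $t_i\in(0,\infty)$ such that:*

1. *$-t<V_t(z_i)\le0$, and $V_t(z_i)=0$ if and only if $t\le t_i$.*
2. *$V_t(z_i)/t$ is continuous and nonincreasing in $t$, and tends to $-1$ as $t\to\infty$.*
3. *For $t<t_i$, $V_t$ vanishes on an open arc around $z_i$. On this arc $d\mu_t=\rho_t\,d\omega/2\pi$, where $\rho_t$ is real analytic and $0<\rho_t<1$. The map $t\mapsto\rho_t(z_i)$ is continuous on $(0,t_i)$.*

The proof is in Appendix B. The measure $\mu_t$ is the equilibrium measure in the field $Q_t$: it minimizes $-\iint\log|z-\zeta|\,d\mu\,d\mu-2t\mu(E)$. Define
$$\kappa_i=\frac1{4t_i},\qquad\kappa_*=\min_i\kappa_i .$$

**Theorem 1.** *Fix $\Delta$, assume non-alignment, and let $N/\log n\to\kappa\in(0,\infty]$. For finite $\kappa$, put $t=1/(4\kappa)$. The following statements hold for $R$, and also with $R_S$ in place of $R$.*

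1. *If $\kappa<\infty$, then*
$$nR=n^{\beta(\kappa)+o(1)},\qquad\beta(\kappa)=1+2\kappa\max_iV_t(z_i).\tag{1}$$
2. *If $\kappa\notin\{\kappa_1,\dots,\kappa_r\}$, then*
$$R=C\Big(\sqrt N\,\mathbf B\operatorname{diag}(\sqrt{\varrho_1},\dots,\sqrt{\varrho_r})\Big)+o(1),\tag{2}$$
*where*
$$\varrho_i=\begin{cases}0,&\kappa<\kappa_i,\\ \rho_t(z_i),&\kappa_i<\kappa<\infty,\\ 1,&\kappa=\infty.\end{cases}$$

*Proof:* Appendix D contains the full proof, which has three steps. Two coding bounds, uniform in $N$, reduce the problem to beam design. A Paley–Wiener argument shows that a covert beam has array gain at most $N(\varrho_i+o(1))$ on path $i$, and that different paths draw on disjoint parts of its energy. Beams with zeros at the quantiles of an equilibrium measure attain these gains. ∎

By Lemma 1, $\beta$ is continuous and nondecreasing. It exceeds $1/2$, tends to $1/2$ as $\kappa\downarrow0$, and equals $1$ exactly for $\kappa\ge\kappa_*$. Hence every exponent between the square-root law and the linear law occurs. The thresholds depend only on the geometry, and not on $P$, $\epsilon$, $\delta$ or the path gains.

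**Corollary 1.** *Fix $\Delta$, assume non-alignment, and let $N\to\infty$.*

1. *If $\limsup N/\log n<\kappa_*$, then $R\to0$. If $\liminf N/\log n>\kappa_*$, then $R_S\to\infty$.*
2. *$C(\mathbf H_b)-R\to0$ if and only if $N/\log n\to\infty$. The same holds for $R_S$.*

**Remark 1.** The codes constructed for $\kappa=\infty$ depend on neither $\mathcal E$ nor $\gamma_w$. One sequence of codes is therefore eventually covert against each fixed direction that is not aligned with Bob's paths, as in [1]. In this regime Alice need not know a guard angle.

### A. Unit-Rank Channels with One Guard Sector

Let $\Delta=1/2$ and $\mathcal E=\{\theta/\pi\le|\Omega|\le1\}$, where $0<\theta<\pi$. Let $r=1$, $\gamma_b=\|\mathbf b_1\|^2$ and $\Omega_1=\phi/\pi$, where $|\phi|<\theta$. Define
$$\Theta(b)=\int_b^\theta\sqrt{\frac{\cos b-\cos\omega}{\cos\omega-\cos\theta}}\,d\omega,\qquad g=\operatorname{arccosh}\frac1{\cos(\theta/2)}.$$
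The function $\Theta$ decreases continuously from $2g$ to $0$ on $[0,\theta]$.

**Corollary 2.** *In this setting, $\kappa_*=1/(2\Theta(|\phi|))$. If $N/\log n\to\kappa\in(\kappa_*,\infty)$ and $b$ solves $\Theta(b)=1/(2\kappa)$, then both $R$ and $R_S$ equal*
$$\log(1+\gamma_bPN)-\frac12\log\frac{\cos\phi-\cos\theta}{\cos\phi-\cos b}+o(1).$$
*If $\phi=0$, then $\kappa_*=1/(4g)$ and $\beta(\kappa)=\min\{1,\frac12+2g\kappa\}$.*

*Proof:* We use [12, Proposition 3.1 and its proof] with $x=2t$ and $\theta_0=\pi-\theta$, after a rotation by $\pi$. For $t<g$ and $\Theta(b)=2t$, it states that $\mu_t$ is supported on $E\cup\{e^{j\omega}:|\omega|\le b\}$, with
$$\rho_t(e^{j\omega})=\sqrt{\frac{\cos\omega-\cos b}{\cos\omega-\cos\theta}},$$
and that $V_t<0$ on the rest of $\mathbb T$. For $t\ge g$, it gives $\max_{\mathbb T}V_t=V_t(1)=g-t$. Hence $t_1=\Theta(|\phi|)/2$, and Theorem 1 applies. ∎

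When Bob is at the center of the sector, the required array size can be located more precisely.

**Theorem 2.** *In the same setting, let $\phi=0$ and fix $R_0>0$. Let $N^*$ and $N_S^*$ be the least values of $N$ for which $R\ge R_0$ and $R_S\ge R_0$, respectively. Put*
$$\bar N_n=1+\frac1g\operatorname{arccosh}\sqrt{\frac{\gamma_w(e^{R_0}-1)}{\gamma_b\tau_n}}.$$
*For each $\eta>0$, there is $\epsilon_0>0$ such that, for every fixed $\epsilon<\epsilon_0$ and all large $n$,*
$$\lceil\bar N_n-\eta\rceil\le N^*\le N_S^*\le\lceil\bar N_n+\eta\rceil .$$

*Proof:* See Appendix E. Dolph's beam gives achievability. The converse applies Chebyshev's extremal inequality to the average power pattern of an arbitrary code. ∎

## IV. Does a Fixed Array Length Suffice?

Now let $\Delta=L_a/N$, with $L_a>0$ fixed. As in [1], the transmit power is $\|\mathbf x\|^2$ and mutual coupling is not modeled. Let $g_{\mathcal E}$ be the Green function of $\mathbb C\setminus\mathcal E$ with pole at infinity, and put
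$$g_*=\max_ig_{\mathcal E}(\Omega_i)>0,\qquad\Lambda=\log(N\sqrt n),\qquad\sigma_n(a)=\frac1{\sqrt n}\exp\frac{a\Lambda}{\log\Lambda}.$$

**Theorem 3.** *Fix $L_a$ and $\eta\in(0,g_*)$. For all large $n$ and every $N\ge\log n$,*
$$\log\big(1+\sigma_n(g_*-\eta)\big)\le R_S\le R\le r\log\big(1+\sigma_n(g_*+\eta)\big).$$
*The upper bound also holds for $N<\log n$.*

*Proof:* See Appendix F. Every beam of bounded power is close to a polynomial in $\Omega$ of degree about $\Lambda/(2\log\Lambda)$. Conversely, the array can synthesize nearly extremal polynomials of about that degree. ∎

**Corollary 3.** *Fix $L_a$ and let $N\to\infty$. Then $R/C(\mathbf H_b)\to0$. Moreover,*
$$\limsup\frac{\log N}{\log n\,\log\log n}<\frac1{2g_*}\ \Longrightarrow\ R\to0,$$
$$\liminf\frac{\log N}{\log n\,\log\log n}>\frac1{2g_*}\ \Longrightarrow\ R_S\to\infty .$$

**Remark 2.** The fixed-length clause of [1, Theorem 4] asserts that the full-power matched beam becomes covert outside its main lobe. This clause needs correction. At an offset $\Omega$ from Bob, that beam gives Willie the signal-to-noise ratio (SNR) $\gamma_wPN|f(\Omega)|^2$, where the normalized pattern satisfies $|f(\Omega)|\to|\sin(\pi L_a\Omega)/(\pi L_a\Omega)|$. This SNR diverges except at the nulls.

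## V. Numerical Illustration

Take the setting of Theorem 2 with $\theta=\pi/4$, $\gamma_b=\gamma_w=1/P$, $\delta=10^{-2}$ and $R_0=\log2$. Table I compares $\bar N_n$ with two array sizes obtained from the sidelobe envelope of the matched beam. The first, $1/(\tau_n\sin^2(\theta/2))$, is the full-power condition of [1, Theorem 4]. The second, $1/(\sqrt{\tau_n}\sin(\theta/2))$, results when the power is reduced to just support $R_0$. The entries evaluate these formulas and omit the finite-blocklength coding loss.

**Table I. Array sizes for one covert bit per channel use.**

| $n$ | Matched beam, full power | Matched beam, reduced power | $\bar N_n$ |
|---|---|---|---|
| $10^4$ | $3.4\times10^4$ | 185 | 13.3 |
| $10^6$ | $3.4\times10^5$ | 584 | 16.1 |
| $10^8$ | $3.4\times10^6$ | 1848 | 19.0 |

## VI. Conclusion

We determined the array size at which covert communication attains a positive rate against an adversary confined to sectors away from the legitimate paths. It is logarithmic in the blocklength for a fixed antenna separation and superpolynomial for a fixed array length. A shared secret lowers neither threshold to first order. At the critical values $\kappa=\kappa_i$, we obtained the exponent (1) but not an expansion of the form (2). Those transitions, and the effect of array calibration errors, remain open.

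## Appendix A: Coding Bounds

The capacity $C(\mathbf G)$ is a nondecreasing function of $\mathbf{GG}^\dagger$. For matrices with $r$ columns and $a\ge1$,
$$C(\mathbf G)\le\min\{P\|\mathbf G\|^2,\ r\log(1+P\|\mathbf G\|^2)\},\qquad C(\sqrt a\,\mathbf G)\le C(\mathbf G)+r\log a.\tag{3}$$
Also, $(\mathbf G+\mathbf G')\mathbf S(\mathbf G+\mathbf G')^\dagger\preceq(1+\eta)\mathbf{GSG}^\dagger+(1+\eta^{-1})\mathbf G'\mathbf S\mathbf G'^\dagger$ for $\eta>0$. Therefore
$$C(\mathbf G+\mathbf G')\le C(\mathbf G)+r\log(1+\eta)+(1+\eta^{-1})P\|\mathbf G'\|^2.\tag{4}$$

**Lemma 2.** *Fix $\eta\in(0,1)$. For all large $n$, uniformly in $N$ and $\Delta$, the following holds. If $\mathbf W=[\mathbf w_1,\dots,\mathbf w_r]$ satisfies*
$$\|\mathbf W\|_F^2\le(1-\eta)P,\qquad\gamma_w\sum_i\|F_{\mathbf w_i}\|_{\mathcal E}^2\le\tau:=(1-\eta)\tau_n/r,$$
*then $R_S\ge I_0-n^{-1/2}\log n$, where $I_0=\log\det(\mathbf I+\mathbf H_b\mathbf{WW}^\dagger\mathbf H_b^\dagger)$.*

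*Proof:* We may assume that the claimed bound is positive.

**Codebook generation.** Let $\mathbb G$ be the law of $n$ independent $\mathcal{CN}(\mathbf 0,\mathbf I_r)$ vectors. Let $\mathbb G'$ be $\mathbb G$ conditioned on
$$\sum_k\|\mathbf{Ws}_k\|^2\le nP,\qquad\sum_k\|\mathbf s_k\|^2\le2rn.$$
By Chebyshev's inequality, this event has probability $\pi_n\ge1-1/(n\eta^2)-1/(rn)$.

Take $\lceil e^{nI_0-\sqrt n\log n}\rceil$ messages. For each message, draw $K=\lceil ne^{6rn\tau}\rceil$ independent words from $\mathbb G'$. Alice selects one of these $K$ words uniformly, using private randomness, and sends $\mathbf{Ws}_1,\dots,\mathbf{Ws}_n$. Note that $\log K=O(\sqrt n)$.

**Decoding error.** Under $\mathbb G$, Bob's information density has mean $nI_0$. Its variance is $n\sum_l2\lambda_l/(1+\lambda_l)\le2rn$, where the $\lambda_l$ are the squared singular values of $\mathbf H_b\mathbf W$. Bob looks for a unique word whose information density exceeds $nI_0-\frac13\sqrt n\log n$. Since $\mathbb G'\le\mathbb G/\pi_n$, the expected error probability is at most
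$$\frac{18r}{\pi_n\log^2n}+\frac{2K}{\pi_n^2}e^{-\frac23\sqrt n\log n}=o(1).$$

**KL constraint and secrecy.** Every channel in the multi-path class has $\|\mathbf H_w\mathbf W\|^2\le\tau$. Its output can be simulated from $\mathbf U=\sqrt\tau\,\mathbf s+\mathbf Z\in\mathbb C^r$ by applying the contraction $\mathbf H_w\mathbf W/\sqrt\tau$ and adding independent Gaussian noise. By data processing, it suffices to treat $\mathbf U^n$.

Let $\mathbb Q_0$ be the noise law. Let $\mathbb Q$, $\mathbb Q'$ and $\mathbb Q_m$ be the laws of $\mathbf U^n$ under $\mathbb G$, under $\mathbb G'$, and given message $m$, respectively. Convexity of $\psi$ gives
$$\mathcal D(\mathbb Q\|\mathbb Q_0)=nr\psi(\tau)\le(1-\eta)2\delta^2.$$
Conditioning on the indicator of the truncation event raises the average divergence by a mutual information, which is at most the binary entropy $H_2(\pi_n)$. Hence
$$\pi_n\mathcal D(\mathbb Q'\|\mathbb Q_0)\le(1-\eta)2\delta^2+H_2(\pi_n).$$

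Write $f(u|s)$ for the $n$-letter transition density, and identify laws with their densities. Since $\mathbb G'$ has mean zero, Jensen's inequality gives $\mathbb Q'\ge e^{-2rn\tau}\mathbb Q_0$. Also, $\int f(u|s)^2/\mathbb Q_0(u)\,du=e^{2\tau\|s\|^2}\le e^{4rn\tau}$ on the support of $\mathbb G'$. Applying Jensen's inequality to the other $K-1$ words gives
$$\mathbb E\,\mathcal D(\mathbb Q_m\|\mathbb Q')\le\mathbb E\log\Big(1+\frac{f(U|S)}{K\mathbb Q'(U)}\Big)\le\frac{e^{6rn\tau}}K\le\frac1n,$$
where $S\sim\mathbb G'$ and $U$ is its output. Since $\mathbb E\,\mathbb Q_m=\mathbb Q'$, for large $n$ we have
$$\mathbb E\,\mathcal D(\mathbb Q_m\|\mathbb Q_0)=\mathbb E\,\mathcal D(\mathbb Q_m\|\mathbb Q')+\mathcal D(\mathbb Q'\|\mathbb Q_0)\le(1-\eta/2)2\delta^2.$$

The average of $\mathcal D(\mathbb Q_m\|\mathbb Q_0)$ over $m$ bounds the covertness divergence, and the average of $\mathcal D(\mathbb Q_m\|\mathbb Q')$ bounds $\mathrm I(M;\mathbf U^n)$. By Markov's inequality, covertness, secrecy or reliability fails with probability at most $1-\eta/2+n^{-1/2}+o(1)<1$. Some codebook therefore meets all three requirements. ∎

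Let $\nu$ be the uniform probability measure on $\mathcal E$, and define
$$\|\mathbf x\|_{(n)}^2=\|\mathbf x\|^2+\frac{\sqrt n}{\log n}\int|F_{\mathbf x}|^2d\nu .$$

**Lemma 3.** *Suppose that $a_1,\dots,a_r>0$ satisfy $\sum_i|F_{\mathbf x}(\Omega_i)|^2/a_i\le\|\mathbf x\|_{(n)}^2$ for all $\mathbf x$. Put $\mathbf G=\mathbf B\operatorname{diag}(\sqrt{a_i})$. Then*
$$R\le C\big(\sqrt{1+c/\log n}\;\mathbf G\big)+c/\sqrt n,$$
*where $c$ depends only on $r,P,\gamma_w,\epsilon,\delta$.*

*Proof:* **KL constraint analysis.** Fix $\Omega\in\mathcal E$, and let $s$ be Willie's average SNR in that direction. His output, projected on $\mathbf v$, has differential entropy at most $n\log(\pi e(1+s))$. As in [3], the divergence is therefore at least $n\psi(s)$. Thus
$$\frac{\gamma_w}n\sum_k\mathbb E|F_{\mathbf X_k}(\Omega)|^2\le\tau_n\qquad(\Omega\in\mathcal E).\tag{5}$$

Put $\eta=(1-\epsilon)/3$ and $P'=P+\sqrt n\,\tau_n/(\eta\gamma_w\log n)$. Bob observes $\mathbf{Gs}_k+\mathbf Z_k$, where $\mathbf s_k=(F_{\mathbf X_k}(\Omega_i)/\sqrt{a_i})_i$. Integrate (5) against $\nu$ and apply Markov's inequality. With probability at least $1-\eta$, the transmitted word satisfies
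$$\sum_k\|\mathbf s_k\|^2\le nP'.\tag{6}$$

**Decoding error analysis.** Unitary changes of coordinates give at most $r$ parallel channels with power gains $\lambda_l>0$. Let $P_l=[w-1/\lambda_l]^+$ be the water-filling allocation of $P'$, and let $C'=\sum_l\log(1+\lambda_lP_l)$. Then $P'\le rw$. Moreover, $\lambda_l/(1+\lambda_lP_l)\le1/w$, with equality when $P_l>0$.

The log-likelihood ratio against independent $\mathcal{CN}(0,1+\lambda_lP_l)$ outputs is
$$\imath=nC'+\sum_{k,l}\Big(\frac{|\sqrt{\lambda_l}s_{kl}+Z_{kl}|^2}{1+\lambda_lP_l}-|Z_{kl}|^2\Big).$$
For a word satisfying (6), its mean is at most $nC'+(\sum_k\|\mathbf s_k\|^2-nP')/w\le nC'$. Its variance is at most $rn+2nP'/w\le3rn$.

Under the auxiliary output law, Bob decodes a code of rate $R'$ correctly with probability at most $e^{-nR'}$, even if he holds a shared secret. Splitting according to whether $\imath$ exceeds $nC'+\sqrt{3rn/\eta}$, we get
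$$3\eta=1-\epsilon\le2\eta+\exp\big(nC'+\sqrt{3rn/\eta}-nR'\big).$$
Since $C'=C(\sqrt{P'/P}\,\mathbf G)$ and $P'=P+O(1/\log n)$, the lemma follows. ∎

## Appendix B: Proof of Lemma 1

**Existence and continuity.** The field $Q_t$ is bounded and lower semicontinuous. By [9, Theorem I.1.3], its equilibrium measure $\mu_t$ and a suitable constant $c_t$ satisfy $V_t\ge Q_t$ on $\operatorname{supp}\mu_t$, and $V_t\le Q_t$ on $\mathbb T$ outside a set of capacity zero. That set has zero length.

To remove it, take $z\in\mathbb T$ with $V_t(z)>-\infty$, and average over a shrinking arc with endpoint $z$. Choose the arc inside $E$ if $z\in E$. The average of $\log|\cdot-\zeta|$ lies between $\log|z-\zeta|-O(1)$ and $\log2$. By dominated convergence, the averages of $V_t$ tend to $V_t(z)$. Hence $V_t\le Q_t$ everywhere on $\mathbb T$.

By upper semicontinuity, $V_t<0$ in a neighborhood of $E$, so the support meets this neighborhood only in $E$. Thus $V_t=Q_t$ is locally constant on the support. A logarithmic potential whose restriction to the support is continuous is continuous on $\mathbb C$ [17, Theorem 3.1.3].

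**Domination.** Let $v$ be subharmonic on $\mathbb C$, with $v\le\log|z|+O(1)$ at infinity. The maximum principle for $v-V_t$ off the support gives
$$v\le Q_t\text{ on }\mathbb T\quad\Longrightarrow\quad v\le V_t\text{ on }\mathbb C.\tag{7}$$
This proves uniqueness. For $s<t$, it also gives
$$V_t\le V_s\le V_t+t-s,\qquad(s/t)V_t\le V_s.\tag{8}$$

**Parts 1 and 2.** Put
$$\chi_i(z)=(1+z\bar z_i)/2.$$
Then $\chi_i(z_i)=1$, and $|\chi_i|<1$ elsewhere on $\mathbb T$. Taking $v=\log|\chi_i|$ in (7) shows that $V_t(z_i)=0$ for small $t$. Taking $v=-t+s\log(|\chi_i|/\|\chi_i\|_E)$ with small $s>0$ shows that $V_t(z_i)>-t$.

Averaging $V_t\le-t$ over $E$ gives $c_t\le-t+O(1)$. Hence $V_t(z_i)\le-t+O(1)$, uniformly in $t$. Together with (8), these facts prove parts 1 and 2.

**Part 3.** For $s=t/t_i<1$ and real $h$, consider
$$v(z)=sV_{t_i}(ze^{-jh})+(1-s)\log|\chi_i(ze^{-jh})|.$$
It is nonpositive on $\mathbb T$. It is strictly below $-t$ on $E$ for $h=0$, and hence for small $|h|$. Since $v(z_ie^{jh})=0$, (7) shows that $V_t$ vanishes on an open arc $J$ around $z_i$.

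In the unit disc, $V_t$ is negative and harmonic, and this restriction extends harmonically across $J$ by reflection. Write $\partial=|z|\,\partial/\partial|z|$. The Poisson integral of $\mu_t$ equals $1-2\partial V_t$. So $\mu_t$ has the analytic density
$$\rho_t=1-2\partial V_t\quad\text{on }J,\tag{9}$$
with the derivative taken from inside the disc.

Hopf's lemma gives $\partial V_t>0$ on $J$, so $\rho_t<1$. Suppose that $\rho_t$ vanishes at a point of $J$. Hopf's lemma for the positive function $1-2\partial V_t$ then gives $\partial^2V_t>0$ there. This contradicts Laplace's equation, since $\partial^2V_t=-\partial_\omega^2V_t=0$ on $J$.

We record one more consequence of the Poisson formula. If $u$ is subharmonic in the disc and upper semicontinuous on its closure, with $u\le0$ on $J$ and $u\le\alpha$ on $\mathbb T$ for some $\alpha\ge0$, then
$$u(z)\le c_J\,\alpha\,(1-|z|)\quad\text{for }z\text{ in the closed disc near }z_i.\tag{10}$$

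For $t,t'\le t''<t_i$, both $V_t$ and $V_{t'}$ vanish on the arc belonging to $t''$. Apply (10) to $\pm(V_t-V_{t'})$ with $\alpha=|t-t'|$. By (9), $|\rho_t(z_i)-\rho_{t'}(z_i)|\le2c_J|t-t'|$. ∎

## Appendix C: Bounds on Covert Beams

We identify a polynomial with its coefficient vector, so that $\|p\|^2=\int_{\mathbb T}|p|^2\,d\omega/2\pi$.

Let $\mathcal K$ be $E$ or $\mathcal E$. The Green function $g_{\mathcal K}$ of its complement, extended by zero on $\mathcal K$, is continuous. Bernstein's lemma [17, Theorem 5.5.7] states that
$$|p(z)|\le e^{d\,g_{\mathcal K}(z)}\|p\|_{\mathcal K}\qquad(\deg p\le d).\tag{11}$$
It also shows that, for $z\notin\mathcal K$, the supremum of $(\deg p)^{-1}\log(|p(z)|/\|p\|_{\mathcal K})$ over nonconstant $p$ equals $g_{\mathcal K}(z)$.

For any $\eta>0$, (11) and Cauchy's estimate give $\|p'\|_{\mathcal K}\le c_\eta e^{\eta d}\|p\|_{\mathcal K}$. Hence $|p|\ge\|p\|_{\mathcal K}/2$ on a piece of $\mathcal K$ of length at least $c_\eta'e^{-\eta d}$. This yields the standard bound
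$$\|p\|_{\mathcal K}^2\le e^{o(d)}\int_{\mathcal K}|p|^2\,|dz|.\tag{12}$$

In the rest of this appendix, $\Delta$ is fixed.

**Lemma 4.** *Let $N/\log n\to\kappa\in(0,\infty)$ and $0<t\le1/(4\kappa)$. Uniformly over $\|\mathbf x\|_{(n)}\le1$,*
$$|p_{\mathbf x}(z_i)|\le e^{NV_t(z_i)+o(N)},\qquad\sum_{i:\,t<t_i}\frac{|p_{\mathbf x}(z_i)|^2}{N\rho_t(z_i)}\le1+o(1).$$

*Proof:* Write $p=p_{\mathbf x}$. By Cauchy–Schwarz, $|p|\le\sqrt N$ on $\mathbb T$. The image of $\nu$ dominates a positive multiple of arc length on $E$, so (12) gives
$$\|p\|_E\le n^{-1/4}e^{o(N)}\le e^{-tN+o(N)}.$$
By (7), $\log|p|\le NV_t+\alpha_N$ on $\mathbb C$, where $0\le\alpha_N=o(N)$ does not depend on $\mathbf x$. This is the first claim.

For the second, take any sequence of admissible $p$. For each $i$ with $t<t_i$, define the entire function
$$f_{N,i}(s)=N^{-1/2}e^{-j(N-1)s/(2N)}\,p(z_ie^{js/N}).$$
The function $u=\log|p|-NV_t-\frac12\log N$ is at most $\alpha_N$ on $\mathbb T$, and at most $0$ on the arc around $z_i$ where $V_t=0$. For bounded $s$ with $\operatorname{Im}s\ge0$, (10) gives $u(z_ie^{js/N})\le o(1)$. By (9),
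$$NV_t(z_ie^{js/N})=-\tfrac12(1-\rho_t(z_i))\operatorname{Im}s+o(1).$$
For $\operatorname{Im}s\le0$, apply the same argument to $z^{N-1}\overline{p(1/\bar z)}$, which has the same modulus as $p$ on $\mathbb T$. We obtain, locally uniformly in $s\in\mathbb C$,
$$\log|f_{N,i}(s)|\le\tfrac12\rho_t(z_i)|\operatorname{Im}s|+o(1).$$

By Montel's theorem, every subsequence has a further subsequence along which each $f_{N,i}$ converges locally uniformly. The limit $f_i$ is entire, of exponential type at most $\rho_t(z_i)/2$.

For fixed $A>0$, the arcs $\{z_ie^{js/N}:-A\le s\le A\}$ are eventually disjoint. Thus $\sum_i\int_{-A}^A|f_{N,i}|^2\le2\pi\|p\|^2\le2\pi$, and so $\sum_i\int_{\mathbb R}|f_i|^2\le2\pi$.

By the Paley–Wiener theorem, the Fourier transform of $f_i$ is supported in an interval of length $\rho_t(z_i)$. Cauchy–Schwarz then gives
$$|f_i(0)|^2\le\frac{\rho_t(z_i)}{2\pi}\int_{\mathbb R}|f_i|^2 .$$
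Hence $\sum_i|f_i(0)|^2/\rho_t(z_i)\le1$. Since the sequence and subsequence were arbitrary, the second claim follows. ∎

**Lemma 5.** *Fix $i$, $t>0$ and $\eta>0$. For large $N$, there are polynomials of degree less than $N$, vanishing at every $z_l$ with $l\ne i$, of each of the following kinds.*

1. *$|p|\le e^{N(Q_t-\eta)}$ on $\mathbb T$, and $|p(z_i)|\ge e^{N(V_t(z_i)-5\eta)}$.*
2. *Provided that $t<t_i$,*
$$p(z_i)=1,\qquad N\|p\|^2\le\frac{1+\eta}{\rho_t(z_i)},\qquad\|p\|_E\le e^{-\tilde tN},$$
*for some $\tilde t>t$ independent of $N$. Moreover, $p$ is exponentially small on $\mathbb T$ outside each fixed neighborhood of $z_i$.*

*Proof:* Let $A_i(z)=\prod_{l\ne i}(z-z_l)/(z_i-z_l)$. A probability measure on $\mathbb T$ has a quantile parametrization $\zeta(y)=e^{j\varphi(y)}$. Here $\varphi$ is nondecreasing, $\varphi(y+1)=\varphi(y)+2\pi$, and $\zeta$ maps Lebesgue measure on $[0,1]$ to the given measure.

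**Part 1.** Let $\zeta$ parametrize $\mu_t$. Choose $\lambda\in(0,1)$ with $|V_t(\lambda z)-V_t(z)|\le\eta$ on $\mathbb T$, and set
$$p(z)=A_i(z)\,e^{N(c_t-3\eta)}\prod_{l=1}^{N-r}\big(\lambda z-\zeta(l/N)\big).$$
By convergence of Riemann sums, $N^{-1}\log|p/A_i|\to V_t(\lambda z)-3\eta$ uniformly on $\mathbb T$. Both bounds follow.

**Part 2.** By Lemma 1, we can choose $t'\in(t,t_i)$ and then $\lambda\in(0,1)$ such that
$$\lambda t'>t,\qquad\lambda\rho_{t'}(z_i)>\rho_t(z_i)/(1+\eta).$$
Let $\zeta$ parametrize $\mu_{t'}$, with $\zeta(0)=z_i$. Put $m=\lfloor\lambda N\rfloor$ and
$$\ell_m(z)=\prod_{l=1}^{m-1}\frac{z-\zeta(l/m)}{z_i-\zeta(l/m)},\qquad p=A_i\,\ell_m\,\chi_i^{\,N-m-r+1}.$$

*Behavior near $z_i$.* Choose $y_0\in(0,1/4)$ so that, on $[-2y_0,2y_0]$, $\varphi$ is analytic with positive derivative and $V_{t'}\circ\zeta=0$. For $|x|\le y_0$, define
$$k(x,y)=\log\frac{|\zeta(x)-\zeta(y)|}{|2\sin\pi(x-y)|}.$$
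This function is 1-periodic in $y$, and
$$\int_0^1k(x,y)\,dy=V_{t'}(\zeta(x))-c_{t'}=-c_{t'}.$$

For $|y|\le2y_0$, the function $k$ is smooth. For $2y_0\le|y|\le1/2$, its numerator and denominator stay away from zero, so it is a smooth function of $x$, $y$ and the monotone function $\varphi(y)$. Hence $k(0,\cdot)$ and $\partial_xk(x,\cdot)$ have uniformly bounded supremum and total variation over a period.

For a periodic function $h$, the difference $\sum_{l=1}^{m-1}h(l/m)-m\int_0^1h$ is bounded in modulus by $\sup|h|$ plus the total variation of $h$. Therefore, uniformly in $m$,
$$\sum_{l=1}^{m-1}k(0,l/m)=-mc_{t'}+O(1),\qquad\sum_{l=1}^{m-1}\big[k(x,l/m)-k(0,l/m)\big]=O(|x|).$$
We now use the identity $\prod_{l=1}^{m-1}|2\sin\pi(x-l/m)|=|\sin(\pi mx)/\sin(\pi x)|$. It shows that the denominator of $\ell_m$ has modulus $me^{-mc_{t'}+O(1)}$, and that
$$|\ell_m(\zeta(x))|=\Big|\frac{\sin\pi mx}{m\sin\pi x}\Big|\,e^{O(|x|)}\qquad(|x|\le y_0).\tag{13}$$

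*Behavior on the whole circle.* Bound $\log|z-\zeta(y)|$ from above by its maximum with $-A$. For fixed $A$, the Riemann sums of this truncated kernel converge uniformly in $z\in\mathbb T$. As $A\to\infty$, its integrals decrease to $V_{t'}-c_{t'}$, uniformly by Dini's theorem. With the estimate of the denominator, this gives
$$|\ell_m|\le e^{mV_{t'}+o(m)}\quad\text{on }\mathbb T.$$

Thus $\|p\|_E\le e^{-\tilde tN}$ for any fixed $\tilde t\in(t,\lambda t')$ and large $N$. Since $V_{t'}\le0$ on $\mathbb T$, the power of $\chi_i$ makes $p$ exponentially small away from $z_i$.

Near $z_i$, we have $d\omega/2\pi=dx/\rho_{t'}(\zeta(x))$. By (13), $m|\ell_m(\zeta(x))|^2$ is the Fejér kernel times $e^{O(|x|)}$. Consequently,
$$\limsup N\|p\|^2\le\frac1{\lambda\rho_{t'}(z_i)}<\frac{1+\eta}{\rho_t(z_i)}.\qquad∎$$

## Appendix D: Proofs of Theorem 1 and Corollary 1

The Gram matrix of the vectors $(z_i^k)_{0\le k<N}$ is $N\mathbf I_r+O(1)$. By (3),
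$$C(\mathbf H_b)=C(\sqrt N\,\mathbf B)+o(1).\tag{14}$$
For finite $\kappa$, we also have $e^{-2tN}=n^{-1/2+o(1)}$.

**Part 1, converse.** By the first bound of Lemma 4, Lemma 3 applies with all $a_i=n^{\beta(\kappa)-1+o(1)}$. By (3), $R\le n^{\beta(\kappa)-1+o(1)}+O(n^{-1/2})$. The last term is negligible because $\beta(\kappa)>1/2$.

**Part 1, achievability.** Choose $i$ maximizing $V_t(z_i)$. Let the polynomial of Lemma 5, part 1, be the only nonzero column of $\mathbf W$. Its power tends to zero, and $\|p\|_E^2=o(\tau_n)$. Lemma 2 gives
$$R_S\ge\log\big(1+n^{\beta(\kappa)-1-10\eta\kappa+o(1)}\big)-n^{-1/2}\log n.$$
Letting $\eta\downarrow0$ proves (1).

**Part 2, converse.** Let $\mathbf G_N$ be the matrix in (2), and fix $\eta\in(0,1)$. Put $a_i=(1+\eta)N\varrho_i$ if $\varrho_i>0$. If $\varrho_i=0$, then $V_t(z_i)<0$, and we put $a_i=e^{NV_t(z_i)}\to0$.

The hypothesis of Lemma 3 holds for large $n$. For finite $\kappa$ this follows from Lemma 4, and for $\kappa=\infty$ it follows from the Gram matrix estimate. By (4), the columns with $a_i\to0$ contribute $o(1)$ to the capacity. By (3),
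$$R\le C(\mathbf G_N)+r\log(1+\eta)+o(1).$$

**Part 2, achievability.** For finite $\kappa$ and each $i$ with $\varrho_i>0$, take $p_i$ from Lemma 5, part 2. For $\kappa=\infty$, put $d=\lceil\sqrt{N\log n}\,\rceil$ and $m=N-d-r+1$, and take
$$p_i(z)=A_i(z)\,\chi_i(z)^d\cdot\frac1m\sum_{k=0}^{m-1}(z\bar z_i)^k.$$
Here $m/N\to1$, so concentration of the Fejér kernel gives $N\|p_i\|^2\le1+o(1)$. Also, $d/\log(nN)\to\infty$. Hence $p_i$ is smaller than every fixed power of $1/(nN)$ outside each fixed neighborhood of $z_i$.

In both cases, let $\mathbf T$ have the columns $\sqrt{N\varrho_i}\,p_i$, with a zero column when $\varrho_i=0$. Then $\mathbf H_b\mathbf T=\mathbf G_N$. The beams concentrate at distinct points, so the off-diagonal entries of $\mathbf T^\dagger\mathbf T$ tend to zero. Thus $\|\mathbf T\|^2\le1+2\eta$ for large $n$.

Let $\mathbf S$ attain $C(\mathbf G_N)$, and set
$$\mathbf W=\sqrt{\frac{1-\eta}{1+2\eta}}\;\mathbf T\mathbf S^{1/2}.$$
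Then $\|\mathbf W\|_F^2\le(1-\eta)P$. Since $N\|p_i\|_E^2=o(\tau_n)$, the second condition of Lemma 2 also holds. Hence
$$R_S\ge C(\mathbf G_N)-r\log\frac{1+2\eta}{1-\eta}-o(1).$$
Letting $\eta\downarrow0$ in both bounds proves (2). ∎

**Proof of Corollary 1.** For fixed $\Delta$, both rates are nondecreasing in $N$, because antennas can be left unused. Part 1 follows by comparison with a noncritical value of $\kappa$ in (2). Sufficiency in part 2 follows from (2) and (14).

For necessity, pass to a subsequence with $N/\log n\to\kappa<\infty$. If $\kappa=0$, then $R\to0$ while $C(\mathbf H_b)\to\infty$. Otherwise, choose $0<t<\min\{1/(4\kappa),t_1,\dots,t_r\}$ and a number $a$ with $\max_i\rho_t(z_i)<a<1$. Lemmas 3 and 4 give $R\le C(\sqrt{aN}\,\mathbf B)+o(1)$. Water-filling at high SNR and (14) then give
$$\liminf\big(C(\mathbf H_b)-R\big)\ge\operatorname{rank}(\mathbf B)\log(1/a)>0.$$
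Since $R_S\le R$, the same holds for $R_S$. ∎

## Appendix E: Proof of Theorem 2

Let $T_d$ be the Chebyshev polynomial of degree $d$.

**Converse.** For a covert code, put
$$\Pi(\omega)=\frac1n\sum_k\mathbb E|p_{\mathbf X_k}(e^{j\omega})|^2.$$
The even part of $\Pi$ is a polynomial of degree at most $N-1$ in $\cos\omega$. By (5), its values lie in $[0,\tau_n/\gamma_w]$ when $\cos\omega\in[-1,\cos\theta]$.

The increasing affine map from $[-1,\cos\theta]$ onto $[-1,1]$ sends $1$ to $\cosh2g$. A real polynomial of degree at most $d$ that is bounded in modulus by one on $[-1,1]$ is at most $T_d(y)$ at each $y\ge1$. Applying this to the even part of $2\gamma_w\Pi/\tau_n-1$ gives
$$\Pi(0)\le\frac{\tau_n}{\gamma_w}\cosh^2((N-1)g).$$

Fano's inequality, conditioned on the shared secret, and the Gaussian entropy bound yield
$$(1-\epsilon)R\le\log\Big(1+\frac{\gamma_b\tau_n}{\gamma_w}\cosh^2((N-1)g)\Big)+\frac{\log2}n.$$
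For $N<\bar N_n-\eta$, the right side is at most $\log(1+e^{-2g\eta}(e^{R_0}-1))+o(1)$. Thus $R<R_0$ for small $\epsilon$ and large $n$.

**Achievability.** Let $N=\lceil\bar N_n+\eta\rceil$, and choose $\eta'>0$ with $(1-\eta')e^{2g\eta}>1$. Dolph's beam [8] is the polynomial of degree $N-1$ given by
$$p(e^{j\omega})=\sqrt{\frac{(1-\eta')\tau_n}{\gamma_w}}\;e^{j(N-1)\omega/2}\;T_{N-1}\Big(\frac{\cos(\omega/2)}{\cos(\theta/2)}\Big).$$
It satisfies $\gamma_w\|p\|_E^2\le(1-\eta')\tau_n$. Its peak modulus $|p(1)|$ is bounded in $n$, and $p\to0$ at every other point of $\mathbb T$. By dominated convergence, $\|p\|\to0$. Finally,
$$\gamma_b|p(1)|^2\ge(1-\eta')e^{2g\eta}(e^{R_0}-1)-o(1).$$
Lemma 2 with $r=1$ gives $R_S\ge R_0$ for large $n$. ∎

## Appendix F: Proofs of Theorem 3 and Corollary 3

Since $\Lambda\ge\frac12\log n$, we have $\log\log n=o(\Lambda/\log\Lambda)$, uniformly in $N$. For fixed $0<a<a'$, it follows that $\sigma_n(a')/\sigma_n(a)\ge\log^2n$ for large $n$. As $\sigma_n(a)\ge n^{-1/2}$, we then have
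$$\log(1+\sigma_n(a'))-\log(1+\sigma_n(a))\ge n^{-1/2}\log n.$$
The additive errors in Lemmas 2 and 3, and any constant factors in the SNR, can therefore be absorbed into $\eta$. Fix a small $\xi>0$.

**Converse.** Let $\|\mathbf x\|_{(n)}\le1$. Let $q$ be the Taylor polynomial of $F_{\mathbf x}$ at $0$ of degree $d=\lceil(1+\xi)\Lambda/(2\log\Lambda)\rceil$. On $[-1,1]$, for large $n$,
$$|F_{\mathbf x}-q|\le\sqrt N\,\frac{(2\pi L_a)^{d+1}}{(d+1)!}=\sqrt N\,e^{-(1+\xi+o(1))\Lambda/2}\le n^{-1/4}.$$
So the $L^2(\nu)$ norm of $q$ is at most $n^{-1/4}(1+\sqrt{\log n})$. By (11) and (12),
$$|F_{\mathbf x}(\Omega_i)|^2\le n^{-1/2}e^{2dg_*+o(d)}=\sigma_n\big((1+\xi)g_*+o(1)\big).$$
Apply Lemma 3 with each $a_i$ equal to $r$ times this bound. For small $\xi$, (3) gives the upper bound of the theorem.

**Achievability.** Let $i$ attain $g_*$. By the sharpness of (11), there is a polynomial $q_0$ of some degree $d_0\ge1$ with
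$$\|q_0\|_{\mathcal E}<1,\qquad|q_0(\Omega_i)|>e^{d_0(g_*-\xi)}.$$
Put
$$m=\Big\lfloor\frac{(1-\xi)\Lambda}{2d_0\log\Lambda}\Big\rfloor,\quad d=md_0+r-1,\quad s=\Big\lfloor\frac N{d+1}\Big\rfloor,\quad h=\frac{2\pi L_as}N.$$
Since $N\ge\log n$, we have $d=o(N)$. Hence $s\sim N/d$ and $h\sim2\pi L_a/d\to0$. Uniformly on $[-1,1]$,
$$w(\Omega):=\frac{e^{jh\Omega}-1}{jh}\to\Omega,\qquad D(\Omega):=\frac1s\sum_{k=0}^{s-1}e^{j2\pi kL_a\Omega/N}\to1.$$

For a small constant $c>0$, define
$$F(\Omega)=c\,n^{-1/4}D(\Omega)\,q_0(w(\Omega))^m\prod_{l\ne i}\big(w(\Omega)-w(\Omega_l)\big).$$
This is $D$ times a polynomial of degree $d$ in $e^{jh\Omega}$. It is therefore the pattern of an input $\mathbf x$ that is constant on each of $d+1$ disjoint blocks of $s$ adjacent antennas.

On the unit circle, $|(z-1)/(jh)|\le2/h=O(d)$. So that polynomial is bounded there by $n^{-1/4}(c'd)^d$, for a constant $c'$. By Parseval's identity,
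$$\|\mathbf x\|^2\le\frac{(c'd)^{2d}}{s\sqrt n}=e^{-(\xi+o(1))\Lambda}\to0.$$

For small $c$ and large $n$, we have $\gamma_w\|F\|_{\mathcal E}^2\le\tau_n/(2r)$. Moreover, $F(\Omega_l)=0$ for $l\ne i$, and
$$|F(\Omega_i)|^2\ge\sigma_n\big((1-\xi)(g_*-\xi)-o(1)\big).$$
Lemma 2, with $\mathbf x$ as the only nonzero column, gives the lower bound for small $\xi$. ∎

**Proof of Corollary 3.** If $\log N=a\log n\log\log n$ with $a>0$, then $\Lambda/\log\Lambda\sim a\log n$. Hence
$$\sigma_n(g_*\pm\eta)=n^{a(g_*\pm\eta)-1/2+o(1)}.$$
Both bounds of Theorem 3 increase with $N$ for large $n$, which proves the two implications.

The Gram matrix of Bob's steering vectors, divided by $N$, tends to the Gram matrix of the functions $u\mapsto e^{j2\pi L_a\Omega_iu}$ on $[0,1]$. These functions are linearly independent, so $C(\mathbf H_b)\ge\log N-O(1)$. If $N\le n$, Theorem 3 gives $R=o(1)$. If $N>n$, it gives $R=O(\log N/\log\log N)$. In both cases, $R/C(\mathbf H_b)\to0$. ∎
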